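# Near-Square-Root Regret in Polynomial Time for Bandits with Hidden Recurrent States

Claude

*Autonomous unpublished manuscript*

## Abstract

The rewards in a non-stationary bandit problem may depend on a hidden state that the agent's own actions change. Recurrent networks can learn to track such a state in experiments, but efficient algorithms with guarantees have required resets, mixing, or states that are easy to distinguish. We remove these requirements for every problem whose hidden state follows an unknown deterministic automaton. With $n$ states, $K$ actions, and a single trajectory of $T$ noisy rewards, our polynomial-time algorithm has regret $(nK/\delta)^{O(\log(1/\beta))}T^{1/2+\beta}$ with probability $1-\delta$, simultaneously for all $\beta\in(0,1/2]$. Regret is measured against a greedy oracle that sees the hidden state. For fixed $n$, $K$, and $\delta$, the bound is $\sqrt T$ up to logarithmic factors. We also show that the result does not extend to random contexts. If learning parity with noise is hard, one random context bit per step prevents polynomial-time algorithms from achieving any exponent below $2/3$, even when the bit has no effect on the transitions.

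## 1 Introduction

In a bandit problem, an agent repeatedly selects an action and sees only the reward of that action. The best action often depends on earlier ones. For instance, the recommendations that a customer has already received may determine which recommendation succeeds next. An agent that is not told how the past matters must learn a representation of it.

Ramesh et al. (2020) proposed learning this representation from the raw history with a recurrent network. Their method exploits periodic patterns, as well as structured patterns in which actions affect later rewards. They compare it with a greedy oracle that observes the hidden state. Their regret bound is conditional on the accuracy of the learned features, and they list guarantees for restricted classes of problems as future work.

All four of their non-contextual non-stationary problems belong to one natural class: the hidden state takes finitely many values and is a deterministic function of the previous state and action. We ask whether an efficient agent can compete with the oracle on *every* problem in this class.

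Without a limit on computation, the answer is known. Treating the action history as a context and running SquareCB (Foster and Rakhlin, 2020) over all automata with discretized rewards gives regret $\widetilde O(K\sqrt{nT})$. This enumerates exponentially many models. Periodic problems give a lower bound of $\Omega(\sqrt{nKT})$ (Ortner et al., 2012).

Efficient methods need further assumptions. Rivest and Schapire (1993) learn automata without resets, but need noiseless outputs and, in general, a teacher. Dean et al. (1995) allow noise when a distinguishing sequence is supplied. Ron and Rubinfeld (1997) learn noisy automata, and Freund et al. (1995) play games against them, in time polynomial in the cover time, which can be exponential in $n$. Jin et al. (2020) use resets and well-separated observation distributions. Ronca and De Giacomo (2021) use resets and depend on reachability and distinguishability parameters. Hwang et al. (2026) obtain square-root regret for stable linear hidden dynamics, given a maximization oracle. These works pursue identification or planning, for which some assumption is unavoidable.

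We show that competing with the greedy oracle needs none of these assumptions. To our knowledge, ours is the first polynomial-time algorithm for the whole class whose regret is sublinear in $T$ and polynomial in $n$ and $K$. Its exponent also approaches the optimal value $1/2$.

The main difficulty is the cost of precision. Measuring a mean reward to accuracy $\epsilon$ takes about $\epsilon^{-2}$ repetitions, so unrestricted experiments lead at best to regret $T^{2/3}$. Precise experiments must therefore consist of nearly optimal actions, including the actions that return the environment to the state being measured. Whether an action is nearly optimal depends on the hidden state, and checking this changes the state. We resolve the circularity with a recursive procedure that makes promises only about the state in which it *finishes*.

Section 2 describes the setting and the algorithm. Section 3 proves the regret bound and the hardness result. Section 4 discusses limitations, and Appendix A contains the supporting lemmas.

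## 2 Methodology

### 2.1 Preliminaries

Let $[N]=\{1,\dots,N\}$. An environment has at most $n$ states, a transition function $\tau$, and mean rewards $\mu(s,a)\in[0,1]$. At time $t\in[T]$, the agent chooses $A_t\in[K]$, and
$$R_t=\mu(S_t,A_t)+\xi_t,\qquad S_{t+1}=\tau(S_t,A_t).$$
The noise $\xi_t$ is $1$-sub-Gaussian conditionally on the past and $A_t$. The agent knows $n,K\ge2$, the horizon $T$, and a confidence parameter $\delta\in(0,1)$. It observes only the rewards. The initial state, $\tau$, and $\mu$ are arbitrary and unknown. We count arithmetic on real numbers at unit cost.

The regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\Delta(S_t,A_t),\qquad \Delta(s,a)=\max_b\mu(s,b)-\mu(s,a).$$
Thus the oracle is evaluated in the states that the agent visits, as in Section 3 of Ramesh et al. (2020). In their non-contextual problems, the best mean reward at time $t$ does not depend on past actions. Whenever this holds, $\operatorname{Reg}(T)$ is also the regret against the optimal policy on its own trajectory. In general the latter cannot be sublinear, since the first action may lead irreversibly to a state without rewards.

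We set
$$B=\lceil 10nK/\delta\rceil,\qquad G=B^{200},\qquad \iota=\ln(8T^3/\delta).$$
Note that $B\ge20n\ge40$. If $T<G^2$, we set $L=0$ and the agent acts arbitrarily. Otherwise, we define the number of levels $L\ge1$ by
$$G^{2^L}\le T<G^{2^{L+1}}.\tag{1}$$

### 2.2 A hierarchy of hidden machines

This section defines progressively safer ways to interpret an action. They are unknown to the agent, and they all use the original state set.

A *word* is a finite sequence of actions. A *machine* is a deterministic automaton that emits an integer on each transition. The *repair* of a word from a given state is computed from left to right. A letter is kept if its output is maximal at the current state, and is otherwise replaced by the smallest letter with maximal output. The machine then follows the resulting letter.

Let $\epsilon_L=1$ and $\rho_L(s,a)=a$. The agent draws independent uniform offsets $\theta_0,\dots,\theta_{L-1}\in[0,1)$. For $i=L-1,\dots,0$, let
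$$\epsilon_i=\left(G^{2^i}\epsilon_{i+1}/\sqrt T\right)^{1/2}.\tag{2}$$
By (1), $G^{2^i}\le\sqrt T$, so $\epsilon_i\le1$. Let $\mathcal M_i$ be the machine with
$$\text{transition }\ \tau\big(s,\rho_{i+1}(s,a)\big)\qquad\text{and output }\ \left\lfloor\frac{\mu(s,\rho_{i+1}(s,a))}{\epsilon_i}+\theta_i\right\rfloor.$$
Write $\pi_i(s,w)$ for the repair of the word $w$ from $s$ in $\mathcal M_i$. The level-$i$ *translation* of $w$ from $s$ is
$$\rho_i(s,w)=\rho_{i+1}\big(s,\pi_i(s,w)\big),\qquad \rho_L(s,w)=w.\tag{3}$$

Playing $\rho_{i+1}(s,w)$ in the environment from $s$ visits the same states as running $w$ in $\mathcal M_i$ from $s$. Every action in a level-$i$ translation has regret at most $\epsilon_i$ (Lemma 1). Level $0$ is the most precise.

The schedule (2) adapts the one used in batched bandits (Perchet et al., 2016). Randomly shifted rounding is a standard way to make estimates repeatable (Impagliazzo et al., 2022).

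The agent's task at level $i$ is to translate a nonempty set $W$ of at most $B^{2i}$ nonempty words, each of length at most $\lambda_i$, where
$$\lambda_0=B,\qquad\lambda_{i+1}=B^{12(i+1)^2}\lambda_i^2.$$
We call such a set *admissible*. Since $\sum_{j\ge1}j^22^{-j}=6$,
$$\log_B\lambda_i=2^i\Big(1+12\sum_{j=1}^ij^22^{-j}\Big)\le73\cdot2^i.\tag{4}$$

### 2.3 Learners and their tests

This section recalls the learner of Angluin (1987), with the binary search of Rivest and Schapire (1993). Fix a level $i<L$ and an admissible set $W$.

The learner is a deterministic procedure driven by a *transcript*. This is a list of pairs $(x,f(x))$ that assigns at most one value to each word. The intended meaning of $f(x)$ is the last output of $x$ from a fixed state of $\mathcal M_i$. Whenever the learner needs a value that is not in the transcript, it poses a *query* and waits for the answer to be appended.

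The learner maintains sets of words $P$ and $E$. Initially, $P$ contains only the empty word and $E=[K]$.

1. Obtain $\operatorname{row}(v)=(f(ve))_{e\in E}$ for all $v\in P\cup P[K]$. If some $v\in P[K]$ has a row different from every row of $P$, add the first such $v$ to $P$. In that case, halt if $|P|>n$, and otherwise repeat this step.
2. Form a *conjecture*: a machine on $P$ that starts at the empty word. From $v$, letter $a$ emits $f(va)$ and leads to the element of $P$ with the same row as $va$. Wait for a *counterexample* to be appended, that is, a pair $(x,f(x))$ with $|x|\le\lambda_i$ on which the conjecture's last output is wrong.
3. Write $x=a_1\cdots a_m$, and let $v_j$ be the state of the conjecture after $j$ letters. Set $g_j=f(v_ja_{j+1}\cdots a_m)$. Since $g_0\ne g_{m-1}$, binary search finds $j\le m-2$ with $g_j\ne g_{j+1}$. Add $a_{j+2}\cdots a_m$ to $E$ and return to Step 1.

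A learner waiting at Step 2 *proposes*, for each $w\in W$, the repair of $w$ in its conjecture.

A *test* is a pair $(x,y)$. A state *passes* it if the last output of $x$ from that state in $\mathcal M_i$ is $y$. The *old* tests of a learner are the pairs in its transcript. Its *new* tests are as follows.

- If it is waiting for a query $x$, the only new test is $(x,\bot)$, which every state fails.
- If it is waiting for a counterexample, there is a test $(va,y)$ for every proper prefix $v$ of a proposal (including the empty prefix) and every $a\in[K]$. Here $y$ is the conjectured last output of $va$.
- If it has halted, there are no new tests.

### 2.4 Extrapolating and decoding repeated words

Repeating a word drives an automaton into a cycle, along which noise can be averaged. This idea appears in Dean et al. (1995) and Ron and Rubinfeld (1997).

Call a sequence $(y_j)_{j\ge0}$ *$n$-cyclic* if, for some $b\ge0$ and $p\ge1$ with $b+p\le n$, we have $y_{j+p}=y_j$ for all $j\ge b$. Any function of the successive iterates of a map on at most $n$ states is $n$-cyclic. Such a sequence is determined by its first $2n$ terms (Lemma 2). It can therefore be *extrapolated* by trying all pairs $(b,p)$.

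At level $i$, let
$$\alpha_i=\frac{\epsilon_i}{3B^{i+1}},\qquad r_i=\left\lceil\frac{2\iota}{\alpha_i^2}\right\rceil,\qquad D_i=n^2r_i.$$
Suppose that the agent has run $D_i$ consecutive copies of a word $z$ in $\mathcal M_i$. For $q\in[n^2]$, let $Y_q\in\mathbb R^{|z|}$ be the average reward vector of the copies numbered $D_i,D_i-q,\dots,D_i-(r_i-1)q$. To *decode* the outputs of the last copy, the agent finds $p\in[n]$ such that
$$\|Y_{pp'}-Y_p\|_\infty\le2\alpha_i\quad\text{for all }p'\in[n],\tag{5}$$
and computes $\lfloor Y_p/\epsilon_i+\theta_i\rfloor$ coordinatewise.

### 2.5 Recursive translation

This section presents the procedure $\mathrm{Translate}_i(W)$. It interacts with the environment and then aims to return $\rho_i(s,w)$ for every $w\in W$, where $s$ is the hidden state *at the moment of return*. The procedure $\mathrm{Translate}_L$ returns its input without acting.

A call at level $i<L$ maintains a word $h$, initially empty. An output sequence for $h$ is a *signature*. Following Rivest and Schapire (1993), the call keeps one learner per signature. All transcripts start empty, and only nonempty ones are stored. The *pool* $\mathcal X$ is the set of words that occur in a test of some learner. It always includes the first query of a learner with an empty transcript.

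Consider a run of $z=hx_1hx_2\cdots x_kh$. It has *checkpoints* $0,\dots,k$, one after each copy of $h$. The learner of a checkpoint is the one indexed by the outputs of that copy. Checkpoint $j<k$ is a *surprise* if its learner has a test $(x_{j+1},y)$ and the last output of $x_{j+1}$ in the run differs from $y$.

The call repeats the following round, with $M_i=B^{10(i+1)^2}\lambda_i$.

1. Draw $k$ uniformly from $[M_i]$ and $x_1,\dots,x_k$ independently and uniformly from $\mathcal X$. Let $z=hx_1h\cdots x_kh$. Let $U$ contain $z$ and all current proposals.
2. Call $\mathrm{Translate}_{i+1}(\{z^ju:0\le j<2n,\ u\in U\})$. Let $V_j(u)$ consist of the last $|u|$ letters returned for $z^ju$. For each $u$, extrapolate $V_j(u)$ to all $j$.
3. Play $V_0(z),\dots,V_{D_i-1}(z)$ and decode the outputs of the last copy.
4. If the decoded run has a surprise, take the first one, and let $x$ be its test word. If an old test is violated, replace $h$ by $hx$ and erase all transcripts. Otherwise, append $x$ and its last output to that learner's transcript. Start a new round.
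5. If there is no surprise, return $V_{D_i}(u_w)$ for each $w\in W$, where $u_w$ is the proposal for $w$ of the learner at the last checkpoint.

The algorithm *aborts*, and plays action $1$ thereafter, in any of the following cases:

- extrapolation or decoding has no solution;
- the proposals required in Step 5 do not exist;
- a call is about to store more than $n$ nonempty transcripts, or to extend $h$ for the $n$-th time.

The complete algorithm calls $\mathrm{Translate}_0(\{1^{2n}\})$, extrapolates the $2n$ returned actions, and plays the resulting sequence. Actions are generated as needed, and everything stops after $T$ time steps.

## 3 Theoretical analysis

Section 3.1 defines the events used in the analysis. Section 3.2 proves the regret bound, and Section 3.3 proves the hardness result.

### 3.1 Preliminaries

A checkpoint is *bad* if its state fails some test of its learner. The word $z$ drawn in a round is *deceptive* if, from some starting state, its run in $\mathcal M_i$ has no surprise and ends at a bad checkpoint. We quantify over starting states because the recursive call moves the environment in a way that depends on $z$.

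We use three events.

- $\mathcal E_1$: for all $s$, $a$, and $i<L$, the number $\mu(s,a)/\epsilon_i+\theta_i$ is at distance greater than $B^{-i-1}$ from every integer.
- $\mathcal E_2$: every nonempty arithmetic progression $J\subseteq[T]$ satisfies $\left|\sum_{t\in J}\xi_t\right|\le\sqrt{2\iota|J|}$.
- $\mathcal E_3$: no deceptive word is drawn.

### 3.2 Regret of recursive translation

**Theorem 1 (Regret with a hidden recurrent state).** *For every environment of Section 2.1, the algorithm runs in time polynomial in $T$ and, with probability at least $1-\delta$,*
$$\operatorname{Reg}(T)\le\left(G^{1+L/2}+L\iota\right)\sqrt T.\tag{6}$$
*On this event, simultaneously for all $\beta\in(0,1/2]$,*
$$\operatorname{Reg}(T)\le(nK/\delta)^{O(\log(1/\beta))}\,T^{1/2+\beta},\tag{7}$$
*where the implied constant is universal. For fixed $n$, $K$, and $\delta$, the bound (6) is $\sqrt T\operatorname{polylog}(T)$.*

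*Proof outline.* Correct translations make every action played at level $i$ cost at most $\epsilon_{i+1}$. The length of the words to be translated roughly squares at each level of the recursion. The schedule (2) takes a square root at each level, so each level contributes only a factor $\sqrt G$ to the final accuracy.

*Proof.* If $L=0$, then $\operatorname{Reg}(T)\le T\le G\sqrt T$, which gives all the claims. Suppose that $L\ge1$. By Lemma 5, $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-\delta$. We work on this event.

By Lemma 7, the algorithm does not abort and all translations are correct. By Lemma 1, each action in Step 3 of a level-$i$ round has regret at most $\epsilon_{i+1}$. By Lemma 4, there are at most $G^{2^i}\iota/\epsilon_i^2$ such actions in total.

If the top call returns in state $s$, the level-$0$ translation of $111\cdots$ from $s$ is $n$-cyclic. By Lemma 2, the agent plays exactly this sequence, at a cost of at most $\epsilon_0$ per step. Using (2),
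$$\operatorname{Reg}(T)\le\sum_{i=0}^{L-1}\frac{G^{2^i}\iota\,\epsilon_{i+1}}{\epsilon_i^2}+T\epsilon_0=L\iota\sqrt T+T\epsilon_0.$$
Unrolling (2) gives
$$\epsilon_0=\prod_{i=0}^{L-1}\left(\frac{G^{2^i}}{\sqrt T}\right)^{2^{-i-1}}=\frac{G^{L/2}\,T^{2^{-L-1}}}{\sqrt T}\le\frac{G^{1+L/2}}{\sqrt T},$$
where the inequality follows from (1). This proves (6).

For (7), note that $L=\log_2(1/\beta)+\log_2(\beta2^L)\le\log_2(1/\beta)+\beta2^L$. Hence (1) gives $G^{L/2}\le G^{\frac12\log_2(1/\beta)}T^{\beta/2}$. Also, $L\iota=O(B\beta^{-2}T^\beta)$. These two bounds imply (7). The last claim follows from $G^{L/2}\le(\log_GT)^{\frac12\log_2G}$.

Finally, by Lemma 4 and (4), the number of rounds at level $i$ and the sizes of all their words, transcripts, and pools are at most $G^{2^i}\le\sqrt T$. The learners, extrapolation, and decoding take time polynomial in these sizes and in $T$. ∎

The exponent $1/2$ cannot be improved, since the class contains ordinary stochastic bandits.

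### 3.3 Hardness with random contexts

Suppose now that the agent sees an independent uniform bit $C_t$ before acting, and that the mean reward is $\mu(S_t,C_t,A_t)$. The transition remains $\tau(S_t,A_t)$. With two actions, SquareCB still achieves regret $\widetilde O(\sqrt{nT})$ in exponential time.

We use the standard decisional assumption on *learning parity with noise* (LPN). Consider polynomially many independent pairs $(\mathbf c,y)$ with $\mathbf c$ uniform in $\{0,1\}^d$. In the parity case, $y=\mathbf v\cdot\mathbf c+e \bmod 2$, where the secret $\mathbf v\in\{0,1\}^d$ is uniform and $e\sim\operatorname{Bernoulli}(1/4)$. In the uniform case, $y$ is an independent uniform bit. The assumption is that no randomized polynomial-time algorithm distinguishes these cases with constant advantage as $d\to\infty$.

**Theorem 2 (Computational price of random contexts).** *Assume LPN, and fix $c>0$ and $\beta\in(0,2/3)$. No algorithm running in time polynomial in $n$ and $T$ achieves $\operatorname{Reg}(T)\le n^cT^{2/3-\beta}$ with probability at least $3/4$ for all $n$, $T$, and all such environments with two actions and binary rewards.*

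*Proof outline.* The hidden state computes a parity, as in Kearns et al. (1994). The agent may choose the inputs to this parity, but pays for departing from the contexts. It cannot afford enough departures to detect a bias of order $T^{-1/3}$, so it must learn from random inputs.

*Proof.* Suppose that such an algorithm exists. Let $n=2(d+1)$, $T=(d+1)m^3$, $\gamma=1/m$, and $Q=n^cT^{2/3-\beta}$. We can choose a power of two $m\ge\max\{d,4\}$, polynomial in $d$, such that $Q\le m^2/100$.

The environment runs $m^3$ episodes of $d+1$ steps. In the first $d$ steps of an episode, the reward is $1$ if the action in $\{0,1\}$ equals the context, and $0$ otherwise. Let $\mathbf a$ collect these $d$ actions. The last reward is Bernoulli with mean $1/2+\gamma$ if the last action equals $\mathbf v\cdot\mathbf a\bmod2$, and $1/2-\gamma$ otherwise. The state stores the position in the episode and the partial parity, so $n$ states suffice.

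An episode *deviates* if $\mathbf a$ differs from its first $d$ contexts. Let $\mathcal A$ be the event that at most $Q$ episodes deviate and the last rewards of all episodes sum to at least $m^3/2+m^2/2$. If $\operatorname{Reg}(T)\le Q$, the first condition holds, and the conditional means of the last rewards sum to at least $m^3/2+0.99m^2$. The Azuma–Hoeffding inequality gives $P(\mathcal A)\ge3/4-e^{-\Omega(m)}$.

We build a distinguisher. It flips each label with probability $1/2-2\gamma$, which raises the noise rate to $1/2-\gamma$ in the parity case. It simulates each episode with a fresh pair $(\mathbf c,y)$, using $\mathbf c$ and one more uniform bit as the contexts. If the episode does not deviate, its last reward is $1$ exactly when the last action equals $y$. If it deviates, the last reward is a fair coin. The distinguisher rejects as soon as more than $Q$ episodes have deviated, and otherwise accepts exactly when $\mathcal A$ occurs.

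In the parity case, fix $\mathbf v$ and stop the real interaction by the same rule. The two processes differ only in the conditional laws of at most $Q$ rewards. Each contributes at most $4\gamma^2$ to the relative entropy of the real process with respect to the simulated one. By the chain rule and Pinsker's inequality, their total variation distance is at most $\sqrt{2\gamma^2Q}<1/4$. The distinguisher therefore accepts with probability at least $1/2-o(1)$.

In the uniform case, the last rewards are independent fair coins, so it accepts with probability at most $e^{-m/2}$. This contradicts LPN. ∎

## 4 Conclusion

A polynomial-time agent can compete with a state-aware greedy oracle, at nearly the square-root rate, in every bandit problem driven by a deterministic finite hidden state. It needs only a bound on the number of states. Under LPN, no efficient method, including one based on recurrent networks, extends this guarantee to random contexts.

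The result concerns what is computationally possible. Its constants are not optimized and are far too large for practice. The factor $G^{L/2}$ is not a fixed polynomial in $n$ and $K$, so regret $\operatorname{poly}(n,K,\log T)\sqrt T$ in polynomial time remains open. The dependence on $1/\delta$ in (7) is polynomial rather than logarithmic. In expectation, taking $\beta=1/4$ and $\delta=T^{-c}$ therefore gives only $(nK)^{O(1)}T^{1-c}$ for a small universal $c>0$. It also remains open whether the exponent $2/3$ is efficiently attainable with random contexts.

## References

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, 75.

Dean, T., Angluin, D., Basye, K., Engelson, S., Kaelbling, L., Kokkevis, E., and Maron, O. (1995). Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18.

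Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 16.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Freund, Y., Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., and Schapire, R. E. (1995). Efficient algorithms for learning to play repeated games against computationally bounded adversaries. *FOCS*.

Hwang, T., Choi, H., Ann, H., and Oh, M. (2026). Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Jin, C., Kakade, S. M., Krishnamurthy, A., and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

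Ortner, R., Ryabko, D., Auer, P., and Munos, R. (2012). Regret bounds for restless Markov bandits. arXiv:1209.2693.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44.

Ramesh, A., Rauber, P., Conserva, M., and Schmidhuber, J. (2020). Recurrent neural-linear posterior sampling for non-stationary contextual bandits. arXiv:2007.04750.

Rivest, R. L. and Schapire, R. E. (1993). Inference of finite automata using homing sequences. *Information and Computation*, 103.

Ron, D. and Rubinfeld, R. (1997). Exactly learning automata of small cover time. *Machine Learning*, 27.

Ronca, A. and De Giacomo, G. (2021). Efficient PAC reinforcement learning in regular decision processes. arXiv:2105.06784.

## Appendix A: Lemmas for Theorem 1

Throughout this appendix, $L\ge1$.

**Lemma 1 (Regret of translated actions).** *For all $s$, $a$, and $0\le i\le L$, we have $\Delta(s,\rho_i(s,a))\le\epsilon_i$. The same bound holds at every step when $\rho_i(s,w)$ is played from $s$.*

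*Proof.* Let $a^*$ be optimal at $s$. We prove the first claim by downward induction, together with $\rho_i(s,a^*)=a^*$. Both are clear for $i=L$.

If $\rho_{i+1}(s,a^*)=a^*$, then $a^*$ has maximal output at $s$ in $\mathcal M_i$, because rounding is monotone. Thus $\rho_i(s,a^*)=a^*$. For any $a$, the letter $\pi_i(s,a)$ has the same output as $a^*$, so $\mu(s,\rho_i(s,a))>\mu(s,a^*)-\epsilon_i$.

By (3) and downward induction, $\rho_i(s,aw)$ is $\rho_i(s,a)$ followed by the translation of $w$ from $\tau(s,\rho_i(s,a))$. This gives the second claim. ∎

**Lemma 2 (Uniqueness of extrapolation; cf. Fine and Wilf, 1965).** *Two $n$-cyclic sequences that agree on their first $2n$ terms are equal.*

*Proof.* Let $y$ and $y'$ have parameters $(b,p)$ and $(b',p')$. Suppose that they agree before an index $j\ge2n$. Since $j-p-p'\ge b+b'$,
$$y_j=y_{j-p}=y'_{j-p}=y'_{j-p-p'}=y_{j-p-p'}=y_{j-p'}=y'_{j-p'}=y'_j.\qquad∎$$

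**Lemma 3 (Properties of a learner).** *Consider a level-$i$ learner for an admissible $W$. Its transcript need not come from a single state.*

*(a) The transcript has at most $B^{i+3}$ entries, and all test words have length at most $2\lambda_i$.*

*(b) If a state $s$ passes all tests, then the learner proposes $\pi_i(s,w)$ for each $w\in W$.*

*Proof.* (a) The rows of $P$ are always distinct. Before Step 3 of the learner, $v_ja_{j+1}$ has the same row as $v_{j+1}$, and hence differs from every other element of $P$. The added suffix also separates it from $v_{j+1}$. So $P$ grows before the next conjecture. There are therefore at most $n$ counterexamples, and $|E|\le K+n$.

Counting row queries, binary searches, and counterexamples, and using (4), the number of entries is at most
$$n(K+1)(K+n)+n(2+\log_2\lambda_i)\le B^2+4\cdot2^iB^2\le B^{i+3}.$$
Until the learner halts, $P$ is prefix-closed with at most $n$ elements, so its words have length at most $n-1$. Words in $E$ have length at most $\lambda_i$. All test words thus have length at most $n+\lambda_i\le2\lambda_i$.

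(b) The learner is not waiting for a query, since $s$ would fail that test. It has not halted either: $n+1$ words with distinct rows, all consistent with $s$, would lead from $s$ to $n+1$ distinct states. So it holds a conjecture.

Suppose that the proposal for $w$ and $\pi_i(s,w)$ share a proper prefix $v$. Since $s$ passes the tests for $va$ with $a\in[K]$, both machines have the same $K$ outputs after $v$. Both repairs therefore choose the same next letter. The claim follows by induction on $|v|$. ∎

**Lemma 4 (Size of the recursion).** *In every execution, all calls have admissible inputs. For each $i<L$:*

*(a) there are at most $B^{5(i+1)^2}$ rounds at level $i$ in total;*

*(b) in each of them, $|\mathcal X|\le B^{2i+4}\lambda_i$ and $|z|\le\lambda_{i+1}$;*

*(c) at most $G^{2^i}\iota/\epsilon_i^2$ actions are played in Step 3 of these rounds.*

*Proof.* A pair is appended only when it violates a new test and no old test. Hence it answers the pending query or is a counterexample, and it never contradicts the transcript. Lemma 3 therefore applies even if decoding is wrong.

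The top input is admissible because $2n\le B$. Suppose that all level-$i$ inputs are admissible. A call uses at most $n$ values of $h$. For each value, every round but the last appends to one of at most $n$ transcripts. The call thus has at most $n(nB^{i+3}+1)\le B^{i+5}$ rounds. Each round makes one recursive call, so the total at level $i$ is at most $\prod_{j=0}^iB^{j+5}\le B^{5(i+1)^2}$. This proves (a).

The pool satisfies
$$|\mathcal X|\le1+n(B^{i+3}+KB^{2i}\lambda_i)\le B^{2i+4}\lambda_i.$$
Since $|h|\le2(n-1)\lambda_i$, we have $|z|\le4nM_i\lambda_i$. The recursive input has at most $2n(nB^{2i}+1)\le B^{2i+2}$ words, each of length at most $8n^2M_i\lambda_i\le\lambda_{i+1}$. This proves (b) and admissibility at level $i+1$.

Finally, $\epsilon_i\le1$ gives $D_i\le19n^2B^{2i+2}\iota/\epsilon_i^2\le B^{2i+4}\iota/\epsilon_i^2$. Each round plays at most $D_i|z|$ actions in Step 3. Claim (c) follows from (a), (b), (4), and
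$$5(i+1)^2+146\cdot2^i+2i+4\le200\cdot2^i.\qquad∎$$

**Lemma 5 (Probability of the three events).** *Each of $\mathcal E_1$, $\mathcal E_2$, and $\mathcal E_3$ fails with probability at most $\delta/4$.*

*Proof.* Since the offsets are uniform, $\mathcal E_1$ fails with probability at most $\sum_{i\ge0}2nKB^{-i-1}=2nK/(B-1)\le\delta/4$.

For a fixed progression, the sub-Gaussian martingale inequality bounds the probability of violating $\mathcal E_2$ by $2e^{-\iota}=\delta/(4T^3)$. There are at most $T^3$ progressions.

For $\mathcal E_3$, condition on the offsets and on everything before a level-$i$ round. This fixes $\mathcal M_i$, $h$, and all tests. Fix a starting state, and consider the run of $hx_1hx_2\cdots$ with infinitely many independent uniform draws from $\mathcal X$.

Let $F_j$ be the event that checkpoint $j$ is bad and no earlier checkpoint is a surprise. This event is determined by $x_1,\dots,x_j$. When it occurs, at least one choice of $x_{j+1}$ makes checkpoint $j$ the first surprise. There is at most one first surprise, so
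$$\sum_{j\ge0}\frac{P(F_j)}{|\mathcal X|}\le1.$$
The index $k$ is independent and uniform on $[M_i]$, which gives $P(F_k)\le|\mathcal X|/M_i$. A union bound over starting states shows that $z$ is deceptive with conditional probability at most $n|\mathcal X|/M_i$.

By Lemma 4, the probability that any round draws a deceptive word is at most
$$\sum_{i\ge0}nB^{2i+4-5(i+1)^2}\le\sum_{i\ge0}nB^{-i-1}\le\delta/4.\qquad∎$$

**Lemma 6 (Correctness of decoding).** *Suppose that $\mathcal E_1\cap\mathcal E_2$ holds and the agent plays $\rho_{i+1}(s,z^{D_i})$ from a state $s$. Then (5) has a solution, and every solution gives the true outputs of the last copy of $z$ in $\mathcal M_i$.*

*Proof.* From copy $n$ onward, the starting states of the copies have some period $p^*\le n$. Every copy used in an average has index at least $D_i-(r_i-1)n^2=n^2$.

Let $\mathbf m$ be the mean reward vector of the last copy. If $p^*$ divides $q$, all copies used in $Y_q$ have mean $\mathbf m$. Each coordinate is averaged over an arithmetic progression of $r_i$ times, so $\mathcal E_2$ gives $\|Y_q-\mathbf m\|_\infty\le\sqrt{2\iota/r_i}\le\alpha_i$. In particular, $p^*$ solves (5).

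For any solution $p$,
$$\|Y_p-\mathbf m\|_\infty\le\|Y_p-Y_{pp^*}\|_\infty+\|Y_{pp^*}-\mathbf m\|_\infty\le3\alpha_i=\epsilon_iB^{-i-1}.$$
By $\mathcal E_1$, the vectors $Y_p$ and $\mathbf m$ round to the same outputs. ∎

**Lemma 7 (Correctness of translation).** *On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, no call aborts. Step 3 of each level-$i$ round plays the level-$(i+1)$ translation of $z^{D_i}$ from the current state. If $\mathrm{Translate}_i(W)$ returns in state $s$, it returns $\rho_i(s,w)$ for every $w\in W$.*

*Proof.* We use downward induction on $i$. The case $i=L$ is immediate. Consider a level-$i$ round whose recursive call returns in state $s_0$, and let $s_j$ be the state reached from $s_0$ by $z^j$ in $\mathcal M_i$.

By the induction hypothesis,
$$V_j(u)=\rho_{i+1}(s_j,u)\tag{8}$$
for $u\in U$ and $j<2n$. The right side is $n$-cyclic in $j$. Hence extrapolation succeeds and, by Lemma 2, (8) holds for all $j$. Step 3 therefore plays $\rho_{i+1}(s_0,z^{D_i})$. Unless the horizon is reached first, it ends in $s_{D_i}$. By Lemma 6, the decoded run is the true run of $z$ from $s_{D_i-1}$.

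*The limits are respected.* Every stored signature is the true output sequence of the current $h$ from some state. So at most $n$ transcripts are nonempty.

Now suppose that an old test $(x,y)$ is violated. Transcripts are erased whenever $h$ changes, so this test was recorded after a copy of the same $h$ with the same signature. There are thus two states with equal outputs on $h$ and different outputs on $hx$. The partition of the states by their outputs on $hx$ strictly refines the partition by their outputs on $h$. This can happen at most $n-1$ times.

*The returned words are correct.* Suppose that there is no surprise. By $\mathcal E_3$, the final state $s_{D_i}$ passes all tests of the learner at the last checkpoint. By Lemma 3(b), this learner proposes $u_w=\pi_i(s_{D_i},w)$ for each $w\in W$. These proposals belong to $U$, so (8) and (3) give
$$V_{D_i}(u_w)=\rho_{i+1}\big(s_{D_i},\pi_i(s_{D_i},w)\big)=\rho_i(s_{D_i},w).$$
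No action is played between Step 3 and the return, so $s_{D_i}$ is the state at return. ∎
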